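# Finite-State Sign-Based Optimization: The Memory Cost of Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based stochastic variance reduction (SSVR) uses one-bit updates and converges at the rate $\mathcal O(d^{1/2}T^{-1/3})$ after $T$ iterations in dimension $d$. To do so, it stores a real number for every coordinate. We determine how the rate depends on the number $b$ of bits stored instead. We consider all sign methods in which each coordinate runs the same randomized automaton with $2^b$ states. With a worst-case initial state and in polynomially large dimension, we prove the lower bound $\Omega(d^{1/2}(2^bT)^{-1/4}+d^{1/2}T^{-1/3})$. Under coordinate-wise smoothness and variance conditions, which our hard instances also satisfy, a new algorithm matches this bound up to a factor $(\log T)^{1/4}$ once $2^b\gtrsim\log T$. Hence, up to a logarithm, each additional bit halves the sample complexity until $b=\frac13\log_2T$, and further bits give nothing. We also prove a lower bound of $\Omega(d^{1/2}2^{-b}T^{-1/4})$ for every dimension and every prescribed initial state. In particular, with a constant number of bits, variance reduction cannot improve on the rate of signSGD.

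## 1 Introduction

We consider the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\tag{1}$$

where $f$ is smooth, possibly non-convex, and accessed through unbiased stochastic gradients $\nabla f(\mathbf x;\xi)$.

Sign methods move each coordinate by $\pm\eta$, so an update costs one bit per coordinate. SignSGD and its momentum variant attain the rate $\mathcal O(d^{1/2}T^{-1/4})$ in the $l_1$-norm with $T$ samples (Bernstein et al., 2018; Jiang et al., 2025). Under average smoothness, the SSVR method of Jiang et al. (2024) attains $\mathcal O(d^{1/2}T^{-1/3})$ with the recursion

$$\mathbf v_t=\nabla f(\mathbf x_t;\xi_t)+(1-\beta)\big(\mathbf v_{t-1}-\nabla f(\mathbf x_{t-1};\xi_t)\big),\qquad \mathbf x_{t+1}=\mathbf x_t-\eta\operatorname{Sign}(\mathbf v_t).$$

Only the sign of $\mathbf v_t$ reaches the iterate, yet $\mathbf v_t$ is kept exactly. One may hope to reduce the state to a few bits as well. We therefore ask: *How many bits per coordinate must a sign method remember in order to benefit from variance reduction?*

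We answer this for methods that treat the coordinates separately, as SSVR does. Each coordinate may process its two stochastic gradients by any fixed randomized rule, but it carries only $b$ bits to the next iteration. Our contributions are as follows.

- We add a friction term to SSVR and round its estimator. The resulting method has the rate $\tilde{\mathcal O}(d^{1/2}(2^bT)^{-1/4}+d^{1/2}T^{-1/3})$ from every initial state.
- We prove a matching lower bound for the whole class. Thus the rate of SSVR requires $\frac13\log_2T-\mathcal O(1)$ bits, and $\frac13\log_2T+\mathcal O(\log\log T)$ bits suffice.
- We show that $\Omega(\log T)$ bits remain necessary when the designer chooses the initial state, even for one-dimensional convex objectives.

Table 1 compares these results with earlier ones.

**Table 1.** Rates in the $l_1$-norm. Theorem 1 uses coordinate-wise versions of the assumptions of SSVR. The lower bounds hold under either version.

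| Result | State per coordinate | Rate |
|---|---|---|
| Signum (Jiang et al., 2025) | one real number | $\mathcal O(d^{1/2}T^{-1/4})$ |
| SSVR (Jiang et al., 2024) | one real number | $\mathcal O(d^{1/2}T^{-1/3})$ |
| **Theorem 1** | $b$ bits, any initial state | $\tilde{\mathcal O}(d^{1/2}(2^bT)^{-1/4}+d^{1/2}T^{-1/3})$ |
| **Theorem 2** (large $d$) | $b$ bits, worst initial state | $\Omega(d^{1/2}(2^bT)^{-1/4}+d^{1/2}T^{-1/3})$ |
| **Theorem 3** (every $d$) | $b$ bits, prescribed initial state | $\Omega(d^{1/2}2^{-b}T^{-1/4})$ |

## 2 Related work

We review earlier work on sign methods and on limited memory.

### 2.1 Sign-based methods and variance reduction

SSVR builds on the STORM estimator (Cutkosky and Orabona, 2019). Jiang et al. (2026) extend its rate to heterogeneous distributed problems by compressing the increments of the estimator, which the server accumulates exactly.

Arjevani et al. (2023) show that $T^{-1/3}$ is optimal in the $l_2$-norm under average smoothness, without any memory restriction. Tao et al. (2026) give tight $l_1$ lower bounds for signSGD itself. Drori and Shamir (2020) prove lower bounds for SGD by combining a sloped direction with a function shaped along the predicted trajectory. Our construction for Theorem 2 shares this idea.

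### 2.2 Low-precision states and finite memory

Quantized optimizer states are widely used (Dettmers et al., 2022), and Topollai and Choromanska (2026) study how they stall. De Sa et al. (2018) analyze low-precision SVRG for strongly convex problems. The closest guarantee is that of Tang et al. (2025), who show that Adam and Muon keep their $T^{-1/4}$ rates with a mantissa of logarithmic length. These works concern particular algorithms. Lower bounds are known for other resources, such as communicated bits (Kim, 2026) and total memory in convex optimization with exact gradients (Marsden et al., 2022).

Hellman and Cover (1970) show that a time-invariant automaton with $K$ states can amplify a bounded log-likelihood ratio by at most a factor of order $K$. Leighton and Rivest (1986) obtain related bounds from the Markov chain tree theorem. Our Lemma 2 is a finite-horizon version of this principle in which the observations depend on the automaton's own moves. Its proof uses a discrete Tanaka formula and resembles the weight bound of Braverman et al. (2014) for regular branching programs.

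## 3 The proposed method

We first define the class of methods and then give an algorithm in this class.

### 3.1 Finite-state sign methods

**Definition 1.** A *$K$-state sign method* consists of a set $\mathcal S$ of at most $K$ states, a map $u:\mathcal S\to\{-1,1\}$, a step size $\eta>0$, and a Markov kernel $\mathsf A$ from $\mathcal S\times\mathbb R^2$ to $\mathcal S$. Given $\mathbf x_1$ and an initial state $\mathbf s_0\in\mathcal S^d$, put $\mathbf x_0=\mathbf x_1+\eta u(\mathbf s_0)$. At step $t\ge1$, the method draws a fresh sample $\xi_t$ and sets, independently for each coordinate $i$,

$$s_{t,i}\sim\mathsf A\big(\cdot\mid s_{t-1,i},\nabla_if(\mathbf x_t;\xi_t),\nabla_if(\mathbf x_{t-1};\xi_t)\big),\qquad x_{t+1,i}=x_{t,i}-\eta u(s_{t,i}).$$

It returns $\mathbf x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$. We write $b=\log_2K$.

**Remark:** The method may depend on $T$, $d$ and the problem constants, and its computation within a step is unrestricted. The class contains signSGD with batch size one. It also contains the recursions of Signum and SSVR with any finite codebook and any coordinate-wise rounding rule. It excludes step-size schedules, statistics shared between coordinates, and rules that read the iterate.

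### 3.2 Sign-based variance reduction with friction

Let $\mathbf e=\mathbf v-\nabla f(\mathbf x)$ be the estimation error. To first order, a sign step changes $f$ by

$$-\eta\|\mathbf v\|_1+\eta\langle\mathbf e,\operatorname{Sign}(\mathbf v)\rangle .$$

The analysis of SSVR pays for the second term with $\eta\|\mathbf e\|_1$. We cancel it instead. Subtracting $(\eta/M)\operatorname{Sign}(\mathbf v)$ from the estimator changes $\frac M2\|\mathbf e\|^2$ by $-\eta\langle\mathbf e,\operatorname{Sign}(\mathbf v)\rangle$ to first order. The descent $\eta\|\mathbf v\|_1$ is then free to pay for rounding $\mathbf v$ to a relative precision of order $1/M$. The added term resembles error feedback (Karimireddy et al., 2019) and dry friction (Adly and Attouch, 2020).

For $1\le M\le T^{1/3}$, set

$$\beta=\frac1{25\sqrt{MT}},\qquad \eta=\frac\beta{\sqrt d},\qquad \rho=\frac1{25M},\qquad q_k=\min\Big\{10,\ \frac\beta\rho\big((1+\rho)^k-1\big)\Big\}.$$

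The state set is the grid $\mathcal S=\{\pm q_k/\sqrt d:k\ge0\}$. The map $Q$ clips each coordinate to the range of $\mathcal S$ and then rounds it, without bias, to one of the two neighboring grid points. We take $\operatorname{Sign}(0)=1$.

> **Algorithm 1: SSVR with friction**
>
> 1. **Input:** $T$, $M$, $\mathbf x_1$, and any $\mathbf v_0\in\mathcal S^d$. Put $\mathbf x_0=\mathbf x_1+\eta\operatorname{Sign}(\mathbf v_0)$.
> 2. **For** $t=1,\dots,T$, draw $\xi_t$ and compute
>    - $\mathbf w_t=\nabla f(\mathbf x_t;\xi_t)+(1-\beta)\big(\mathbf v_{t-1}-\nabla f(\mathbf x_{t-1};\xi_t)\big)-\frac\eta M\operatorname{Sign}(\mathbf v_{t-1})$,
>    - $\mathbf v_t=Q(\mathbf w_t)$,
>    - $\mathbf x_{t+1}=\mathbf x_t-\eta\operatorname{Sign}(\mathbf v_t)$.
> 3. **Return** $\mathbf x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

We use the following assumptions.

**Assumption 1 (Average smoothness).** For all $\mathbf x,\mathbf y$ and $i$,

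$$\mathbb E\|\nabla f(\mathbf x;\xi)-\nabla f(\mathbf y;\xi)\|^2\le L^2\|\mathbf x-\mathbf y\|^2,\qquad \mathbb E|\nabla_i f(\mathbf x;\xi)-\nabla_i f(\mathbf y;\xi)|^2\le L^2\|\mathbf x-\mathbf y\|_\infty^2 .$$

**Assumption 2 (Bounded variance).** For all $\mathbf x$ and $i$, $\ \mathbb E|\nabla_if(\mathbf x;\xi)-\nabla_if(\mathbf x)|^2\le\sigma^2/d$.

**Assumption 3 (Bounded gap).** $f(\mathbf x_1)-\inf f\le\Delta_f$.

These imply the assumptions of Theorem 1 in Jiang et al. (2024). Coordinate-wise conditions of this kind appear in Bernstein et al. (2018) and Xie et al. (2025). We take $T\ge2$ and $L=\sigma=\Delta_f=1$. Other positive values change only the constants, since $f$ can be multiplied by a scalar. The symbols $c$ and $C$ denote positive absolute constants that may vary between occurrences.

**Theorem 1.** *Algorithm 1 is a sign method with $\mathcal O(M\log T)$ states. Under Assumptions 1–3, for every initial state, it satisfies*

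$$\mathbb E\|\nabla f(\mathbf x_\tau)\|_1\le \frac{Cd^{1/2}}{(MT)^{1/4}} .$$

*Consequently, for every $K\ge C\log T$, some $K$-state sign method satisfies*

$$\mathbb E\|\nabla f(\mathbf x_\tau)\|_1\le Cd^{1/2}\left(\Big(\frac{\log T}{KT}\Big)^{1/4}+\frac1{T^{1/3}}\right).$$

**Remark:** The choice $M=T^{1/3}$ recovers the rate of SSVR with $\frac13\log_2T+\log_2\log T+\mathcal O(1)$ bits and no initial batch. The choice $M=1$ gives the rate of signSGD with $\mathcal O(\log\log T)$ bits.

## 4 Lower bounds for finite-state sign methods

Two obstacles limit every method in the class. We describe them in terms of $h=\eta\sqrt d$ and the gradient norm divided by $\sqrt d$.

First, small steps are slow. On a slope of size $\epsilon$, a $K$-state automaton can bias its direction by only $\mathcal O(K\epsilon)$. Descending a slope of length $1/\epsilon$ therefore requires $KhT\epsilon^2\gtrsim1$.

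Second, large steps add noise to the gradient differences. This noise hides a slow motion of a coordinate's minimizer, so the coordinate cannot follow it. The difficulty is to produce such a motion with one fixed objective. We let one block of coordinates slide down a slope and use its mean position as a clock, which moves the minimizers of a second block. This forces $\epsilon\gtrsim\min\{\sqrt h,T^{-1/4}\}$ for any number of states.

Balancing the two obstacles gives our main result.

**Theorem 2.** *Let $d\ge CT^5$. For every $K$-state sign method, there are an instance satisfying Assumptions 1–3 and an initial state such that*

$$\mathbb E\|\nabla f(\mathbf x_\tau)\|_1\ge c\,d^{1/2}\left(\frac1{(KT)^{1/4}}+\frac1{T^{1/3}}\right).$$

**Remark:** In this regime, and for $K\ge C\log T$, Theorems 1 and 2 show that the sample complexity of reaching $\mathbb E\|\nabla f(\mathbf x_\tau)\|_1\le\epsilon$ is

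$$\tilde\Theta\big(2^{-b}d^2\epsilon^{-4}+d^{3/2}\epsilon^{-3}\big).$$

Theorem 2 lets the adversary choose the initial state, as Theorem 1 does. The next result removes this freedom and the condition on $d$, with a weaker dependence on $K$.

**Theorem 3.** *For every $d\ge1$, every $K$-state sign method and every initial state, there is an instance with a separable convex objective, satisfying Assumptions 1–3, such that*

$$\mathbb E\|\nabla f(\mathbf x_\tau)\|_1\ge \frac{c\,d^{1/2}}{K\,T^{1/4}} .$$

**Remark:** With $o(\log T)$ bits, the exponent $1/4$ cannot be improved. For the step size of SSVR, $\eta=\mathcal O(d^{-1/2}T^{-2/3})$, Lemma 2 gives more: the rate $\mathcal O(d^{1/2}T^{-1/3})$ requires $K=\Omega(T^{1/3})$ for every dimension and every initial state.

## 5 Conclusion

We have determined, up to a factor $(\log T)^{1/4}$, how the rate of coordinate-wise sign methods depends on the size of their state. The estimator of SSVR can be reduced to about $\frac13\log_2T$ bits per coordinate, and each bit removed below this level doubles the sample complexity. Two questions remain open. We do not know the exact dependence on $K$ when the initial state is prescribed. We also do not know whether Theorem 1 holds under the Euclidean assumptions alone.

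## A Proof of Theorem 1

**Units.** In all appendices we replace $f(\mathbf x;\xi)$ by $d\,f(\mathbf x/\sqrt d;\xi)$. Assumption 1 is unchanged, the variance bound becomes $1$ per coordinate, and the gap bound becomes $d$. The step size becomes $h=\eta\sqrt d$. The original criterion equals $\sqrt d\,\mathcal E$, where in the new units

$$\mathcal E=\frac1{dT}\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|_1 .$$

For Algorithm 1, put $\mu=1/M$. Then $h=\beta$, $h^2T=\mu/625$, $\rho=\mu/25$, and the grid is $\{\pm q_k\}$. Since $\rho/h=\sqrt{T/M}$, the grid has $\mathcal O(M\log T)$ points. Its spacing satisfies $q_{k+1}-q_k\le h+\rho q_k$.

**Large coordinates.** By Assumption 1, each partial derivative changes by at most $h$ per step. Let $\mathcal B=\{i:|\nabla_if(\mathbf x_1)|>hT\}$. Smoothness gives $\|\nabla f(\mathbf x_1)\|^2\le2d$, so for $t\le T$,

$$\sum_{i\in\mathcal B}|\nabla_if(\mathbf x_t)|\le2\sum_{i\in\mathcal B}|\nabla_if(\mathbf x_1)|\le\frac{4d}{hT}.\tag{2}$$

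**One step.** Fix $i\notin\mathcal B$ and $t\le T$, and condition on the history through $\mathbf v_t$. Let $[\cdot]$ denote clipping to $[-10,10]$, and write

$$v=v_{t,i},\qquad u=\operatorname{Sign}(v),\qquad g=\nabla_if(\mathbf x_t),\qquad e=v-[g],\qquad o=g-[g].$$

Primes denote the values at time $t+1$, and $w=w_{t+1,i}$. We have $|e|\le20$, $|o|\le2hT$, and

$$w-v=(g'-g)-h(e-o)-\mu hu+\varepsilon .$$

Here $\varepsilon$ is $h$ times the gradient noise at $\mathbf x_{t+1}$ plus $1-h$ times the noise in the gradient difference. Thus $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2\le4h^2$.

Put $D=w-[g']-e=(w-v)-([g']-[g])$. Then

$$\mathbb E(w-v)^2\le h^2(24+|o|)^2,\qquad \mathbb ED^2\le h^2(25+|o|)^2,\qquad \mathbb ED=(o'-o)-h(e-o+\mu u).$$

Since $v$ is a grid point, the variance $\Sigma$ of rounding $[w]$ is at most $|w-v|$ times the local spacing. Hence $\Sigma\le|w-v|(h+\rho|v|+\rho|w-v|)$. Using $|v|\le10$ and $h|o|\le2\mu/625$, we obtain

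$$\mathbb ED^2+\mathbb E\Sigma\le3h^2(25+|o|)^2+24\rho h(|v|+|o|)\le Ch^2+\mu h(|v|+|o|).\tag{3}$$

Let $H$ be the even convex function with $H(0)=0$ whose derivative is $e/\mu$ clipped to $[-2,2]$. Rounding is unbiased, clipping is non-expansive, and $H'$ is $1/\mu$-Lipschitz. Therefore

$$\mathbb EH(e')\le\mathbb EH(e+D)+\frac{\mathbb E\Sigma}{2\mu}\le H(e)+H'(e)\,\mathbb ED+\frac{\mathbb ED^2+\mathbb E\Sigma}{2\mu}.\tag{4}$$

Since $g=v-e+o$,

$$gu-\frac{H'(e)\,\mathbb ED}h=|v|+\underbrace{eH'(e)-(e-\mu H'(e))u}_{\rm(I)}+\underbrace{o\,(u-H'(e))}_{\rm(II)}-\underbrace{H'(e)\frac{o'-o}h}_{\rm(III)} .$$

Let $\psi(e)=\min\{e^2/\mu,|e|\}$. We bound the three terms.

- If $|e|\le2\mu$, then (I) equals $e^2/\mu$. Otherwise it is at least $|e|$. So ${\rm(I)}\ge\psi(e)$.
- Suppose $o>0$. Then $e=v-10\le0$, so $H'(e)\le0$. If also $u=-1$, then $e\le-10$ and $H'(e)=-2$. In both cases $u-H'(e)\ge1$. The case $o<0$ is symmetric, so ${\rm(II)}\ge|o|$.
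- We have $|{\rm(III)}|\le2$, and (III) vanishes unless $|g|\ge9$. In that case $|v|+\psi(e)\ge|v|+|e|-1\ge8$. So ${\rm(III)}\le\frac14(|v|+\psi(e))$.

Together with (3) and (4), these bounds give

$$\mathbb EH(e')-H(e)-hgu\le-\frac h4\big(|v|+\psi(e)+|o|\big)+\frac{Ch^2}\mu .\tag{5}$$

**Summation.** Add (5) over $i\notin\mathcal B$ to the descent inequality

$$f(\mathbf x_{t+1})-f(\mathbf x_t)\le-h\langle\nabla f(\mathbf x_t),\operatorname{Sign}(\mathbf v_t)\rangle+h^2d/2,$$

and sum over $t$. By (2), $0\le H(e)\le40$ and $h^2T\le\mu$, we get

$$\frac1{dT}\sum_{t=1}^T\sum_{i\notin\mathcal B}\mathbb E\big[|v_{t,i}|+\psi(e_{t,i})+|o_{t,i}|\big]\le\frac C{hT}.$$

Finally, $|g|\le|v|+|o|+\psi(e)+\sqrt{\mu\psi(e)}$. Jensen's inequality and (2) yield

$$\mathcal E\le\frac C{hT}+C\sqrt{\frac\mu{hT}}\le C\sqrt{\frac MT}+\frac C{(MT)^{1/4}}.$$

The last term dominates because $M\le T^{1/3}$. For the second claim, take $M=\min\{cK/\log T,\,T^{1/3}\}$. ∎

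## B Proof of Theorem 2

All hard instances use the oracle

$$f(\mathbf x;\xi)=f(\mathbf x)+\sum_{i=1}^d(A_i\sin x_i-B_i\cos x_i),$$

where the pairs $(A_i,B_i)$ are independent with density proportional to $\exp(-4\sqrt{A^2+B^2})$. The gradient noise $N_i(x_i)=A_i\cos x_i+B_i\sin x_i$ has mean zero and variance $3/16$, and $\mathbb E(N_i(x)-N_i(y))^2\le\frac3{16}(x-y)^2$.

Assumptions 1 and 2 therefore hold whenever $\nabla f$ is $\frac12$-Lipschitz in both $l_2$ and $l_\infty$. It suffices that the absolute row sums of the Hessian are at most $\frac12$.

**Lemma 1.** *Given the past, the coordinates update independently. The law of $s_{t,i}$ depends only on $s=s_{t-1,i}$, $g=\nabla_if(\mathbf x_t)$ and $g'=\nabla_if(\mathbf x_{t-1})$. Denote it by $P_{g,g'}(s,\cdot)$. If $h\le1$, then entrywise*

$$P_{g+\delta,\,g'+\delta'}\le\exp\big(8|\delta|+8|\delta-\delta'|/h\big)\,P_{g,g'} .$$

*Proof.* The law of $(A,B)$ is invariant under rotations and reflections. So the observed pair is distributed as $(g+A,\ g'+A\cos h+B\sin h)$. Adding $(\delta,\delta')$ amounts to translating $(A,B)$ by

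$$\big(\delta,\ (\delta'-\delta)/\sin h+\delta\tan(h/2)\big).$$

This vector has norm at most $2|\delta|+2|\delta-\delta'|/h$, and the log-density is $4$-Lipschitz. Integrating against $\mathsf A$ preserves the bound. ∎

The two obstacles of Section 4 are the following lemmas. They are proved in Appendices B.1 and B.2.

**Lemma 2.** *Let $h\le1$. For every $d$, every $K$-state sign method and every initial state, some separable convex instance has*

$$\mathcal E\ge c\max\Big\{\min\Big\{\frac1K,\frac1{\sqrt{KhT}}\Big\},\ \min\Big\{1,\frac1{hT}\Big\}\Big\}.$$

**Lemma 3.** *Let $T\ge C$, $d\ge CT^5$ and $h\ge T^{-2/3}$. For every finite-state sign method, some instance and initial state have $\mathcal E\ge c\min\{\sqrt h,T^{-1/4}\}$.*

To deduce the theorem, put $k=\min\{K,T^{1/3}\}$ and $h_*=(kT)^{-1/2}\in[T^{-2/3},T^{-1/2}]$. It suffices to show $\mathcal E\ge c(kT)^{-1/4}$.

- If $h\ge h_*$, this follows from Lemma 3.
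- If $h<h_*$ and $K\le T^{1/3}$, both $1/K$ and $(KhT)^{-1/2}$ are at least $(KT)^{-1/4}$, so Lemma 2 applies.
- If $h<h_*$ and $K>T^{1/3}$, then $1/(hT)\ge T^{-1/3}$, so Lemma 2 applies again.

For bounded $T$, the instance $\|\mathbf x\|^2/4$ with $\mathbf x_1=(1,\dots,1)$ has $\mathcal E\ge1/(2T)$, which is enough. ∎

### B.1 Proof of Lemma 2

We treat $d=1$. The general case follows by summing one instance per coordinate.

Let $x_1=0$ and $0<a\le\frac12$, and let $\phi(x)$ be $ax$ clipped to $[-1,1]$. Define $f_\pm'(x)=a\phi(x\mp1/a)$. Both functions are convex and $a^2$-smooth, with gap $\frac12$. Since $|f'_\pm|\ge\frac a2(1\mp\phi)$, their errors satisfy

$$\mathcal E_++\mathcal E_-\ge a\Big(1-\tfrac12\big(\mathbb E_+\phi(x_\tau)-\mathbb E_-\phi(x_\tau)\big)\Big).\tag{6}$$

For $a=\frac12\min\{1,1/(hT)\}$ we have $|\phi(x_\tau)|\le\frac12$. This proves the second bound.

Now take $a=\frac1{400}\min\{1/K,(KhT)^{-1/2}\}$ and $\delta=24a$. Let $P=P_{0,0}$, and let $\mathbb E_0$ refer to the run on $f=0$. In the run on $f_+$ or $f_-$, Lemma 1 shows that the kernel $P_t$ used at time $t$ is within a factor $e^{12a}$ of $P$. Hence $|P_t-P|\le\delta P_t$ entrywise.

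For $1\le t\le T+1$, define

$$U_t(x,s)=\frac1T\sum_{r=t}^T\mathbb E_0\big[\phi(x_r)\mid x_t=x,\ s_{t-1}=s\big].$$

Translation invariance makes $U_t$ $a$-Lipschitz in $x$. Time invariance gives $|U_{t+1}-U_t|\le1/T$.

Along the run on $f_\pm$, put $Z_t=U_t(x_t,s_{t-1})$ and $m_t=\mathbb E_t|Z_{t+1}-Z_t|$, where $\mathbb E_t$ conditions on the history before $\xi_t$. Under the kernel $P$, the increment $Z_{t+1}-Z_t$ would have conditional mean $-\phi(x_t)/T$. Therefore

$$\big|\mathbb E_t[Z_{t+1}-Z_t]+\phi(x_t)/T\big|\le\delta m_t .\tag{7}$$

Let $m=\sum_{t=1}^T\mathbb Em_t$. Since $Z_1=\mathbb E_0\phi(x_\tau)$ and $Z_{T+1}=0$, summing (7) gives

$$|\mathbb E_\pm\phi(x_\tau)-\mathbb E_0\phi(x_\tau)|\le\delta m.$$

It remains to bound $m$. Fix a state $s$ and put $Y_t=Z_t-U_t(x_t,s)$. The increments of $Y$ and $Z$ differ by at most $ah+1/T$. When $s_{t-1}=s$, we have $Y_t=0$, so $|Y_{t+1}|-|Y_t|=|Y_{t+1}-Y_t|$. Otherwise we use $|Y_{t+1}|-|Y_t|\ge\operatorname{Sign}(Y_t)(Y_{t+1}-Y_t)$ and (7). In both cases,

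$$\mathbb E_t\big[|Y_{t+1}|-|Y_t|\big]\ge\mathbb I(s_{t-1}=s)\,m_t-\delta m_t-ah-2/T .$$

Sum over $t$, using $Y_{T+1}=0$, and then over $s$. This gives $m\le K\delta m+K(2+ahT)$. Since $K\delta\le\frac12$,

$$\delta m\le48Ka(2+ahT)\le\tfrac12.$$

By (6), one of the two instances has error at least $a/4$. ∎

### B.2 Proof of Lemma 3

Set

$$\ell=\big\lceil\max\{1/h,\sqrt T\}\big\rceil,\qquad W=\ell^{-1/2},\qquad V=W/\ell .$$

For large $T$ we have

$$\ell\le T/16,\qquad W\le\tfrac12,\qquad WVT\le1,\qquad c/T\le V\le hW.$$

Let $\lambda\le\frac12$ be a sufficiently small absolute constant. The constants $C$ below do not depend on $\lambda$. We will show $\mathcal E\ge c\lambda W$, which proves the lemma.

**Step 1: A starting pair.** Run one coordinate $(X_r,S_{r-1})_{r\ge1}$ on $\lambda x^2/2$. Suppose every starting pair $(X_1,S_0)$ gives $\sum_{r=1}^{4\ell}\mathbb E|X_r|>4\ell W$. By the Markov property, the instance $\lambda\|\mathbf x\|^2/2$ with $\mathbf x_1=0$ then has $\mathcal E\ge\lambda W/2$, and we are done.

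Otherwise, fix a pair for which this sum is at most $4\ell W$. Since $|X_r|+|X_{r+1}|\ge h$, we have $h\le2W\le1$. Also $|X_1|\le W+4\ell h$, so

$$|X_r|\le17\ell W\qquad(r\le4\ell).\tag{8}$$

**Step 2: A target that cannot be followed.** Let $\varphi_0(\theta)=\sin^2(\pi(\theta-\ell)/(2\ell))$ on $[\ell,3\ell]$, and zero elsewhere. Within distance $\frac14$ of each integer, let $\varphi$ be the tangent line of $\varphi_0$ at that integer. Join consecutive tangent lines using a fixed smooth cutoff.

Between their integers, consecutive lines differ by $\mathcal O(\ell^{-2})$ in value and slope. Hence $\varphi$ is smooth, $|\varphi^{(k)}|\le C\ell^{-k}$ for $k\le2$, and $\sum_{r\in\mathbb Z}\varphi(r)=\ell$.

With independent uniform signs $\zeta_j$ and deterministic amplitudes $\alpha_j\in[0,1]$, define

$$z(\theta)=W\sum_{j\ge1}\alpha_j\zeta_j\,\varphi(\theta-4j\ell).$$

Start from the pair fixed in Step 1. At time $r$, draw $S_r$ from $P_{g,g'}(S_{r-1},\cdot)$ with $g=\lambda(X_r-z(r))$ and $g'=\lambda(X_{r-1}-z(r-1))$, and set $X_{r+1}=X_r-hu(S_r)$.

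Let $J_j=\{4j\ell+1,\dots,4(j+1)\ell\}$. We choose the amplitudes successively so that

$$\sum_{r\in J_j}\mathbb E|X_r-z(r)|\ge\frac{\ell W}2\quad\text{for all }j\ge1,\tag{9}$$

$$\sum_{r\in J_j}\mathbb E|X_r|\le4\ell W\quad\text{if }j=0\text{ or }\alpha_j>0.\tag{10}$$

For $j=0$, (10) holds by Step 1. For $j\ge1$, first try $\alpha_j=1$. By Lemma 1 and $V\le hW$, the kernels for $\zeta_j=1$ and $\zeta_j=-1$ have log-ratio at most $C\lambda W$ in absolute value. Their Kullback–Leibler divergence is thus at most $C\lambda^2W^2$ per step, and at most $C\lambda^2$ over $J_j$.

For small $\lambda$, Pinsker's inequality puts the two laws of $X_r$ within total variation $\frac12$ for each $r\in J_j$. Since $|x-m|+|x+m|\ge2|m|$, it follows that $\mathbb E|X_r-z(r)|\ge\frac W2\varphi(r-4j\ell)$. So (9) holds at $\alpha_j=1$.

If (9) also holds at $\alpha_j=0$, choose $\alpha_j=0$. Otherwise choose $\alpha_j$ so that (9) is an equality. This is possible because its left side is continuous in $\alpha_j$, by Lemma 1. In that case (10) follows from the triangle inequality.

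**Step 3: Staggered copies.** Let $\omega$ be the distribution on $\{1,\dots,\ell\}$ with $\omega(k)\propto\min\{k,\ell+1-k\}$, extended by zero. It satisfies $\omega(k)\le C/\ell$ and $|\omega(k+1)-\omega(k)|\le C/\ell^2$.

Take a set $\mathcal I$ of $n=\lfloor d/2\rfloor$ coordinates. Give each an independent copy $(X^i,S^i,z^i)$ of Step 2 and an independent offset $k_i\sim\omega$. Define an *ideal process*, for $t\ge0$, by

$$x_{t,i}=X^i_{t+k_i},\qquad s_{t,i}=S^i_{t+k_i},\qquad z_i(\theta)=z^i(\theta+k_i).$$

Put

$$p_t(\mathbf x)=\frac1{nV}\sum_{i\in\mathcal I}x_iz_i'(t),\qquad \bar p_t=\mathbb Ep_t(\mathbf x_t)=\sum_r\omega(r-t)\frac{\mathbb E[X_rz'(r)]}V .$$

We have $|z'|\le CV$, and $z'$ vanishes on $J_j$ if $\alpha_j=0$. So (10) gives $\sum_{r\in J_j}|\mathbb E[X_rz'(r)]|\le C\ell WV$ for every $j$. At most two windows contribute to $\bar p_t$ and $\bar p_{t+1}$. Hence

$$|\bar p_t|\le CW,\qquad|\bar p_{t+1}-\bar p_t|\le CV .\tag{11}$$

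Call $t$ *active* if $\{t+1,\dots,t+\ell\}$ meets $((4j+1)\ell,(4j+3)\ell)$ for some $j$ with $\alpha_j>0$. If $t$ is not active, every $z_i$ vanishes on $[t-\frac14,t+\frac14]$. If $t$ is active, then $\{t+1,\dots,t+\ell\}\subset J_j$. In that case (10) gives $\mathbb ER(\mathbf x_t)\le C_1$ for an absolute constant $C_1$, where

$$R(\mathbf x)=\frac1n\sum_{i\in\mathcal I}\sqrt{1+x_i^2/W^2}.$$

For each $i\in\mathcal I$, we also have

$$\mathbb Ex_{1,i}^2\le17\ell W\cdot CW\le C,\qquad\frac1T\sum_{t=1}^T\mathbb E|x_{t,i}-z_i(t)|\ge\frac W{16}.\tag{12}$$

The first bound uses (8) and (10). The second uses (9), since the $T$ steps cover at least $T/(8\ell)$ complete windows with $j\ge1$.

**Step 4: The clock.** Let $\pi$ be a stationary distribution of $P_{\lambda W,\lambda W}$. A *clock coordinate* starts from $x_0=0$ and $s_0\sim\pi$ and always uses this kernel. It satisfies $\mathbb Ex_t=\nu t$, where $\nu=-h\sum_s\pi(s)u(s)$.

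Suppose first that $|\nu|\le V$. Take $f(\mathbf x)=\lambda Wd\,\Theta(\bar x)$, where $\bar x$ is the mean of the coordinates. Here $\Theta$ is smooth, equals the identity on $[-2/W,2/W]$, and has $|\Theta|\le3/W$ and $|\Theta''|\le CW$. This instance satisfies the assumptions for small $\lambda$.

Start all $d$ coordinates as independent clock coordinates. They evolve as such while $|\bar x_t|<2/W$. Since $|\nu|T\le1/W$, Chebyshev's inequality shows that this holds for all $t\le T$ with probability at least $1-T^3/d\ge\frac12$. Some initial state therefore gives $\mathcal E\ge\lambda W/2$, and we are done.

Now suppose $|\nu|>V$. Add to the ideal process a set $\mathcal C$ of $n_c=\lceil nV/|\nu|\rceil\le n$ independent clock coordinates. The remaining coordinates will not appear in $f$. Put

$$y(\mathbf x)=\frac V{\nu n_c}\sum_{i\in\mathcal C}x_i,\qquad\kappa=\frac{W\nu n_c}{Vn}.$$

The coefficients of $y$ are at most $1/n$ in absolute value, and $\mathbb Ey(\mathbf x_t)=Vt$. Moreover, $n\kappa y=W\sum_{i\in\mathcal C}x_i$. Since $nV/|\nu|\ge1$, we have $|\kappa|\le2W$.

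**Step 5: One fixed objective.** Choose three smooth functions of one variable.

- $\Lambda$ has $\Lambda(0)=0$ and $\Lambda'=\kappa+\bar p_t$ on $[Vt-V/4,Vt+V/4]$ for $0\le t\le T$. By (11), we can require $|\Lambda'|\le CW$, $|\Lambda''|\le C$, and $\Lambda'=0$ outside $[-W,VT+W]$. Then $|\Lambda|\le C$, since $WVT\le1$.
- $\chi$ is a fixed cutoff, equal to $1$ on $(-\infty,C_1+1]$ and to $0$ on $[C_1+2,\infty)$.
- $\gamma$ is the identity on $[-V/4,V/4]$, vanishes outside $(-V/2,V/2)$, and has $|\gamma^{(k)}|\le CV^{1-k}$ for $k\le2$.

Writing $y=y(\mathbf x)$, define

$$G(\mathbf x)=\frac1n\sum_{i\in\mathcal I}x_iz_i(y/V),\qquad \Phi=\Lambda(y)-\chi(R)\,G+\sum_{t=0}^T\gamma(y-Vt)\,\gamma(p_t-\bar p_t),$$

$$f(\mathbf x)=\frac\lambda2\sum_{i\in\mathcal I}x_i^2+\lambda n\,\Phi(\mathbf x).$$

We claim that, on all of $\mathbb R^d$,

$$|\Phi|\le C,\qquad|\partial_i\partial_j\Phi|\le\frac C{n^2}+\frac Cn\,\mathbb I(i=j).\tag{13}$$

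The functions $y$ and $p_t$ are linear with coefficients $\mathcal O(1/n)$, and at most one summand in $\Phi$ is nonzero at any point. So the first and third terms of $\Phi$ satisfy (13).

On the support of $\chi(R)$ we have $\frac1n\sum_{i\in\mathcal I}|x_i|\le CW$. Together with $|z_i^{(k)}|\le CW(V/W)^k$ for $k\le2$, this gives, on that support,

$$|G|\le CW^2,\qquad|\partial_iG|\le\frac{CW}n,\qquad|\partial_i\partial_jG|\le\frac C{n^2}.$$

In addition,

$$|\partial_i\chi(R)|\le\frac C{nW},\qquad|\partial_i\partial_j\chi(R)|\le\frac C{n^2W^2}+\frac C{nW^2}\,\mathbb I(i=j).$$

The product rule proves (13). For small $\lambda$, the absolute row sums of $\nabla^2f$ are thus at most $\frac12$, and Assumptions 1 and 2 hold.

**Step 6: The method follows the ideal process.** Let $E_t$ be the open set on which $|y-Vt|<V/4$, $|p_t-\bar p_t|<V/4$ and, if $t$ is active, $R<C_1+1$.

Each $z_i$ is affine on $[t-\frac14,t+\frac14]$. On $E_t$ we therefore have

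$$\chi(R)\,G=\frac1n\sum_{i\in\mathcal I}x_iz_i(t)+(y-Vt)p_t,$$

where both sides vanish if $t$ is not active. The other two terms of $\Phi$ equal $\Lambda(Vt)+(\kappa+\bar p_t)(y-Vt)$ and $(y-Vt)(p_t-\bar p_t)$. The terms containing $p_t$ and $\bar p_t$ cancel, so on $E_t$,

$$\nabla_if(\mathbf x)=\lambda(x_i-z_i(t))\quad(i\in\mathcal I),\qquad\nabla_if(\mathbf x)=\lambda W\quad(i\in\mathcal C).\tag{14}$$

These are exactly the gradients that drive the ideal process.

In the ideal process, the coordinates are independent and $|x_{t,i}|\le CT$ for $t\le T$. Each of $y(\mathbf x_t)/V$, $p_t(\mathbf x_t)/V$ and $R(\mathbf x_t)$ thus has variance at most $CT^4/n$. Since $n\ge CT^5$, Chebyshev's and Markov's inequalities and (12) show that the following hold together with probability at least $\frac12$:

$$\mathbf x_t\in E_t\ \ (0\le t\le T),\qquad\sum_{i\in\mathcal I}x_{1,i}^2\le Cn,\qquad\frac1{nT}\sum_{t=1}^T\sum_{i\in\mathcal I}|x_{t,i}-z_i(t)|\ge\frac W{32}.$$

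Fix the signs, the offsets and $(\mathbf x_1,\mathbf s_0)$ so that this event has conditional probability at least $\frac12$. The function $f$ is now deterministic. By (13), its gap is at most $C\lambda n\le d$, so Assumption 3 holds.

By (14) and Lemma 1, every path in this event has the same probability in the actual run on $f$ as in the ideal process. Hence $\mathcal E\ge\lambda Wn/(64d)\ge c\lambda W$. ∎

## C Proof of Theorem 3

We replace Lemma 3 by a bound that holds for every initial state.

**Lemma 4.** *For every $d$, every $K$-state sign method and every initial state, the objective $\|\mathbf x\|^2/4$ with a suitable $\mathbf x_1\in[0,1]^d$ has $\mathcal E\ge c\max\{h,\sqrt h\,K^{-3/2}\}$.*

If $h>\min\{1,K/\sqrt T\}$, Lemma 4 gives $\mathcal E\ge cK^{-1}T^{-1/4}$. Otherwise Lemma 2 gives the same bound. This proves the theorem. ∎

### C.1 Proof of Lemma 4

We use the following consequence of the spanning-forest formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3). In an absorbing Markov chain with $N$ transient states, each absorption probability is a ratio of two homogeneous polynomials of degree $N$ in the transition probabilities, with nonnegative coefficients. So if all transition probabilities change by factors in $[e^{-\delta},e^\delta]$, each absorption probability changes by a factor in $[e^{-2N\delta},e^{2N\delta}]$.

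It suffices to treat $d=1$. Since $|x_t|+|x_{t+1}|\ge h$, we have $\mathcal E\ge h/6$ from any starting point. Put $w_0=\sqrt h\,K^{-3/2}/120$. If $h>w_0$, we are done.

Otherwise $h\le1$, and we choose a multiple $w$ of $h$ in $[w_0/2,w_0]$. Set

$$m=8K,\qquad y_j=3wj\quad(1\le j\le m),\qquad x_1=B=y_m\le1 .$$

Stop the walk at an independent geometric time $\tau'\ge1$ of mean $T$. Let $F_\pm$ be the event that $|x_{\tau'}|\le w$ and the last visit to $\{-B,B\}$ up to time $\tau'$ is at $\pm B$. We show that $\Pr(F_+)\le\frac14$. The idea is that $K$ states cannot record which of the $m$ points $y_j$ the walk has just left.

Let $N_j(s)$ be the expected number of times $t\le\tau'$ with $(x_t,s_{t-1})=(y_j,s)$. Let $G_{jk}(s)$ be the probability that the walk started at $(y_j,s)$ stays in $(y_j-y_k-B,\ y_j)$ from its next step on, and is stopped within distance $w$ of $y_j-y_k$.

Decompose the path at its last visit to $y_j$. This shows that $\sum_sN_j(s)G_{jk}(s)$ is the probability of an event on which $|x_{\tau'}-(y_j-y_k)|\le w$. For fixed $j$, these events are disjoint in $k$, and the event for $k=j$ contains $F_+$. Hence

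$$\sum_k\sum_sN_j(s)G_{jk}(s)\le1,\qquad\sum_sN_j(s)G_{jj}(s)\ge\Pr(F_+).\tag{15}$$

After translation, $G_{jk}(s)$ and $G_{kk}(s)$ are the same absorption probability for two chains with at most $2KB/h$ transient states. The translation shifts both gradients by the same amount, at most $B/2$. By Lemma 1, the transition probabilities differ by factors of at most $e^{4B}$. Therefore

$$G_{kk}(s)\le\exp(16KB^2/h)\,G_{jk}(s)\le2G_{jk}(s).$$

Combining this with (15) and applying the Cauchy–Schwarz inequality twice, we obtain

$$2m\ge\sum_s\Big(\sum_jN_j(s)\Big)\Big(\sum_kG_{kk}(s)\Big)\ge\frac1K\Big(\sum_j\sum_s\sqrt{N_j(s)G_{jj}(s)}\Big)^2\ge\frac{m^2}K\Pr(F_+).$$

Thus $\Pr(F_+)\le\frac14$. The mirror argument gives $\Pr(F_-)\le\frac14$, so $\Pr(|x_{\tau'}|>w)\ge\frac12$.

Finally, $\Pr(\tau'=t)\le1/T$ and $\Pr(\tau'>T)\le1/e$. It follows that $\Pr(|x_\tau|>w)\ge\frac12-\frac1e>\frac18$, and therefore $\mathcal E\ge w/16\ge c\sqrt h\,K^{-3/2}$. ∎
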